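\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Sharp block RIP conditions for list recovery of block sparse signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~The recovery condition $\delta_{ts|\I}<t/(4-t)$, $0<t<4/3$, is sharp because two block $s$-sparse signals can have the same measurements when equality holds. We ask how many signals can have the same measurements beyond this bound. For every integer order $k=ts$ with $2\le k<2s$, we find the exact value of $\delta_{k|\I}$ below which their number is bounded independently of the dimension. For $t<4/3$ the value is $(k-1)/(2s-1)$. For $t\le1$ we also show that the threshold for at most two signals is $2t/(6-t)$, up to a factor $1-O(k^{-1/2})$. Thus, for large $s$, the thresholds on $\delta_{s|\I}$ for one candidate, two candidates and a dimension-free number of candidates are $1/3$, $2/5$ and $1/2$. The lists are stable under noise, and the results are new also for blocks of length one.
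\end{quote}

{\bf AMS Classification}:~~94A12, 94A15, 15A42, 05D05

\section{Introduction}

In compressed sensing, a signal $x\in\R^N$ is observed through
\begin{equation}\label{model}
b=\Phi x+\xi,\qquad \|\xi\|_2\le\rho,
\end{equation}
where $\Phi\in\R^{M\times N}$ and $M<N$. In the block model, $x$ is cut into consecutive blocks $x[1],\dots,x[l]$ with lengths $\I=\{d_1,\dots,d_l\}$. It is \emph{block $s$-sparse} if at most $s$ blocks are nonzero. The usual decoder, $l_2/l_1$-minimization, minimizes $\sum_i\|x[i]\|_2$ subject to $\|\Phi x-b\|_2\le\rho$. Its analysis rests on the block restricted isometry property (block RIP) of Eldar and Mishali \cite{EM}.

\begin{definition}
The block restricted isometry constant $\delta_{k|\I}$ of $\Phi$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2
\]
for all block $k$-sparse $z$.
\end{definition}

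Recovery of all block $s$-sparse signals was proved under $\delta_{2s|\I}<\sqrt2-1$ in \cite{EM} and under $\delta_{s|\I}<0.307$ by Lin and Li \cite{LL}. For blocks of length one, Cai and Zhang \cite{CZ13,CZ14} and Zhang and Li \cite{ZL} found the sharp bounds on the constant of order $ts$. These are $t/(4-t)$ for $t<4/3$ and $\sqrt{(t-1)/t}$ for $t\ge4/3$. The block versions are due to Huang, Wang, Wang and Zhang \cite{HWWZ} and to Chen and Li \cite{CL}, respectively. Recently the same thresholds were established for the LASSO \cite{RYZ}.

The bound $t/(4-t)$ limits every decoder, since the example in \cite[Theorem 1.2]{HWWZ} maps two block $s$-sparse signals to the same vector. Yet in that example the measurements lose very little: one only has to choose between two signals. This suggests a question. \emph{Once $\delta_{ts|\I}$ passes $t/(4-t)$, do the measurements still confine the signal to a short list, and up to which value?}

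The closest earlier work is that of Abo Khamis, Gilbert, Ngo and Rudra \cite{AGNR}, who brought list decoding into sparse approximation. They bound the number of approximate representations with limited overlap, under coherence hypotheses that already make exact representations unique. Beyond uniqueness, their general bound is the number $\binom Ns$ of supports. We know of no earlier dimension-free bound under a restricted isometry condition that permits non-uniqueness.

We use the following notion, which handles noise as well.

\begin{definition}
Let $L\ge1$ and $\eta>0$. The matrix $\Phi$ is \emph{$(L,\eta)$-separating} if every set of more than $L$ block $s$-sparse vectors contains $x\ne x'$ with
\[
\|\Phi(x-x')\|_2^2\ge\eta\|x-x'\|_2^2 .
\]
\end{definition}

For such a matrix, $\Phi x=b$ has at most $L$ block $s$-sparse solutions for every $b$. Throughout, $s$ and $k=ts$ are integers with $2\le k<2s$, and $l\ge s$. Put
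\begin{equation}\label{H}
H=\begin{cases}
\dfrac{2s(k-1)}{2s-k},& k(k-1)\le2s(s-1),\\[3mm]
\bigg(\sqrt{\dfrac{k(s-1)}{2s-k}}+\sqrt{k-s}\bigg)^2,& k(k-1)>2s(s-1),
\end{cases}
\qquad \Delta=\frac{H}{H+2s}.
\end{equation}
The first case includes all $t<4/3$, and there
\[
\Delta=\frac{k-1}{2s-1}.
\]

\begin{theorem}\label{T1}
Suppose that $\delta_{k|\I}<\Delta$, and put $\gamma=1-\delta_{k|\I}/\Delta$. Then $\Phi$ is both $\big(s!(k-1)^s,\gamma\big)$-separating and $\big((4/\gamma)^s,\gamma/2\big)$-separating. In particular, $\Phi x=b$ has at most
\[
\min\{s!(k-1)^s,\ (4/\gamma)^s\}
\]
block $s$-sparse solutions, for all $b$, $M$, $N$ and $\I$.
\end{theorem}

The constant $\Delta$ is exact for every pair $(k,s)$.

\begin{theorem}\label{T2}
Let $K\ge2$, and let $\I$ have at least $Ks$ blocks. There is a matrix $\Phi\in\R^{(N-K+1)\times N}$ with
\[
\delta_{k|\I}\le\min\Big\{\Delta,\ \frac{(K-1)t}{2K-t}\Big\}
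\]
that maps $K$ distinct block $s$-sparse vectors to the same vector.
\end{theorem}

For $K=2$ the second bound is the known obstruction $t/(4-t)$. For $K=3$ it is $2t/(6-t)$. The next theorem shows that three signals cannot be confused appreciably earlier, however their supports overlap.

\begin{theorem}\label{T3}
Let $8\le k\le s$, and suppose that
\[
\delta_{k|\I}<\Delta_2:=\frac{2t}{6-t+(6+t)/\sqrt k}.
\]
Then $\Phi$ is $(2,\,1-\delta_{k|\I}/\Delta_2)$-separating. In particular, $\Phi x=b$ has at most two block $s$-sparse solutions.
\end{theorem}

\begin{corollary}\label{C1}
Let $(L,\eta)$ be any of the pairs given by Theorems \ref{T1} and \ref{T3}. From $\Phi$, $b$ and $\rho$ one can define a list of at most $L$ vectors such that every block $s$-sparse $x$ satisfying \eqref{model} obeys
\[
\|x-x^*\|_2\le 2\rho/\sqrt\eta
\]
for some $x^*$ in the list.
\end{corollary}

\begin{remark}
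For $t=1$, the solution is unique if $\delta_{s|\I}<1/3$ \cite{HWWZ}. There are at most two solutions if $s\ge8$ and $\delta_{s|\I}<2/(5+7/\sqrt s)$. Their number is bounded in terms of $s$ if $\delta_{s|\I}<(s-1)/(2s-1)$. The bound $s!(k-1)^s$ does not depend on $\gamma$, so the worst-case number of solutions stays bounded as $\delta_{k|\I}$ increases to $\Delta$, and becomes unbounded at $\Delta$.
\end{remark}

\begin{remark}
We have $\Delta>t/(4-t)$ for all $k\ge3$, and $\Delta_2>t/(4-t)$ for $k\ge50$. For $k=2$ we have $\Delta=t/(4-t)$. Hence the value $2t/(6-t)$ cannot be the two-solution threshold at every order without a correction.
\end{remark}

\begin{remark}
Every nonzero kernel vector of the matrices in Theorem \ref{T2} has at least $2s$ nonzero blocks. Thus Theorem \ref{T1} cannot follow from a minimum distance argument such as the Johnson bound of coding theory. Its proof uses both sides of the block RIP.
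\end{remark}

\begin{remark}
The number $(s-1)/(2s-1)$ appears in a non-uniqueness example of Cai, Wang and Xu \cite{CWX}, which was later superseded by the bound $1/3$. If each block of $\Phi$ has orthonormal columns, then $\delta_{k|\I}<(k-1)/(2s-1)$ gives uniqueness, by the standard inequality \eqref{ext} below. Theorem \ref{T1} shows that, in the first case of \eqref{H}, dropping this normalization costs only a list of bounded size.
\end{remark}

Section 2 contains the lemmas, Section 3 proves the theorems, and Section 4 states what remains open.

\section{Auxiliary lemmas}

For a set $\Pi$ of block indices, $z_\Pi$ agrees with $z$ on the blocks in $\Pi$ and is zero elsewhere. We write $z_a$ for $z_{\{a\}}$. For each block $s$-sparse $x$, fix a set $S(x)$ of exactly $s$ indices containing its block support. A quadratic form and its symmetric bilinear form are denoted by the same letter. We abbreviate $\delta=\delta_{k|\I}$ and $w=2s-k$. The forms
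\[
A(z)=\|\Phi z\|_2^2-(1-\delta)\|z\|_2^2,\qquad B(z)=(1+\delta)\|z\|_2^2-\|\Phi z\|_2^2
\]
are nonnegative on block $k$-sparse vectors, and $A(z)+B(z)=2\delta\|z\|_2^2$.

The first lemma is the main tool. Its proof combines averaging over subsets of a support, as in \cite{ZL,HWWZ}, with Maurey's empirical method, as applied to quadratic forms in \cite{Ol}. We tune the two averages so that the unknown norms of the individual block images cancel.

\begin{lemma}\label{L1}
Let $(X_1,\dots,X_k)$ be an exchangeable tuple of random block $s$-sparse vectors with finitely many values. Then
\begin{equation}\label{main}
\tfrac12\E\|\Phi(X_1-X_2)\|_2^2\ \ge\ \Big(1-\frac\delta\Delta\Big)\E\|X_1\|_2^2-c\,\E\langle X_1,X_2\rangle,
\end{equation}
where $c=1-\delta+2\delta(k-1)/H$ lies in $[1-\delta,1+\delta]$.
\end{lemma}

\begin{proof}
For a quadratic form $Q$, put
\[
Q_1=\E\sum_aQ((X_1)_a),\quad Q_2=\E Q(X_1),\quad Q_3=\E Q(X_1,X_2),\quad Q_0=\frac{sQ_1-Q_2}{s-1}.
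\]
We claim that, if $Q$ is nonnegative on block $k$-sparse vectors, then
\begin{align}
(s-1)Q_0+kQ_2-(k-1)(Q_2-Q_3)&\ge0,\label{U}\\
(s-1)Q_0+kQ_2+(H-k+1)(Q_2-Q_3)&\ge0.\label{Lo}
\end{align}
All random choices below are independent, given the $X_i$.

Choose $a_i$ uniformly in $S(X_i)$. The vector $u=\sum_{i=1}^k(X_i)_{a_i}$ is block $k$-sparse, so
\[
0\le\frac{s^2}{k}\,\E Q(u)=sQ_1+(k-1)Q_3 .
\]
This is \eqref{U}.

Next let $m+n=k$ with $0\le n\le m\le s$. Let $\Pi$ be a uniform $m$-subset of $S(X_1)$, and let $\Pi'$ be a uniform $n$-subset of $S(X_2)$. Counting single blocks and pairs of blocks gives
\begin{equation}\label{sub}
s^2\,\E Q((X_1)_\Pi)=smQ_1+\frac{sm(m-1)}{s-1}(Q_2-Q_1)=m(s-m)Q_0+m^2Q_2 .
\end{equation}
The same formula holds for $(X_2)_{\Pi'}$ with $n$ in place of $m$, and $s^2\,\E Q((X_1)_\Pi,(X_2)_{\Pi'})=mnQ_3$.

Suppose first that $k(k-1)\le2s(s-1)$. Evaluating $Q$ at $(X_1)_\Pi-(X_2)_{\Pi'}$ gives
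\begin{equation}\label{R}
\frac{kw-R}{2}\,Q_0+RQ_2+\frac{k^2-R}{2}\,(Q_2-Q_3)\ge0,\qquad R=(m-n)^2 .
\end{equation}
The smallest available $R$ is $0$ or $1$, and the largest is $\min\{k,w\}^2$. Since \eqref{R} is affine in $R$, it holds for every real $R$ between them. Take
\[
R=\frac{k^2w}{2s+k-2}=\frac{k^2w}{w+2k-2}.
\]
Clearly $R\le k^2$, and $R\ge1$ because $(k^2-1)w\ge2(k-1)$. The inequality $R\le w^2$ is equivalent to $k(k-1)\le2s(s-1)$. After multiplication by $k/R$, the coefficients in \eqref{R} become $s-1$, $k$ and $k(k-1)/w=H-k+1$. This is \eqref{Lo}.

Suppose now that $k(k-1)>2s(s-1)$, so that $k>s$. Take $m=s$, $n=k-s$ and $\theta=\sqrt{(s-1)n/w}$. The vector
\[
u=(\theta+\sqrt k)X_1-\frac{\theta s}{n}(X_2)_{\Pi'}
\]
is block $k$-sparse. By \eqref{sub},
\[
0\le\E Q(u)=(s-1)Q_0+kQ_2+2\theta(\theta+\sqrt k)(Q_2-Q_3).
\]
Since $2\theta^2+k-1=k(s-1)/w+k-s$, we have $2\theta(\theta+\sqrt k)=H-k+1$. So \eqref{Lo} holds again. In both cases $H\ge k-1$, which gives the stated range of $c$.

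Finally, put
\[
e=\E\|X_1\|_2^2,\qquad v=e-\E\langle X_1,X_2\rangle,\qquad V=\tfrac12\E\|\Phi(X_1-X_2)\|_2^2 .
\]
Then $A_0+B_0=A_2+B_2=2\delta e$, while $A_2-A_3=V-(1-\delta)v$ and $B_2-B_3=(1+\delta)v-V$. Adding \eqref{Lo} for $A$ to \eqref{U} for $B$ yields
\[
HV\ge Hcv-2\delta(s+k-1)e=\big(H-\delta(H+2s)\big)e-Hc\,\E\langle X_1,X_2\rangle .
\]
Division by $H$ proves \eqref{main}.
\end{proof}

\begin{lemma}[Erd\H{o}s and Rado \cite{ER}]\label{L2}
Among more than $s!(k-1)^s$ distinct sets of size $s$, there are $k$ sets whose pairwise intersections all equal one set $C$.
\end{lemma}

For Theorem \ref{T3} we must sample blocks with unequal probabilities. Put
\[
g(z)=\sum_a\|\Phi z_a\|_2^2,\qquad \chi=1+1/\sqrt k .
\]

\begin{lemma}\label{L3}
Let $k\ge8$. Let $z$ be supported on a set $T$ of blocks, and let $\pi_a\in(0,1]$, $a\in T$, satisfy $\sum_{a\in T}\pi_a\le k$. Then
\begin{equation}\label{wt}
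g(z)-\chi\sum_{a\in T}\frac{A(z_a)}{\pi_a}\ \le\ \|\Phi z\|_2^2\ \le\ g(z)+\chi\sum_{a\in T}\frac{B(z_a)}{\pi_a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be $A$ or $B$, and put $Q^\circ(u)=Q(u)-\sum_aQ(u_a)$. If $u$ is supported on $n$ blocks, then
\begin{equation}\label{ext}
Q^\circ(u)\ge-\max\Big\{1,\frac{n-1}{k-1}\Big\}\sum_aQ(u_a).
\end{equation}
For $n\le k$ this says that $Q(u)\ge0$. For $n>k$ it follows by averaging $Q(u_\Pi)\ge0$ over the $k$-subsets $\Pi$ of the $n$ blocks.

Let $\epsilon_a$, $a\in T$, be independent Bernoulli variables with means $\pi_a$. Put $u=\sum_a\epsilon_az_a/\pi_a$ and $n_a=\sum_{a'\ne a}\epsilon_{a'}$. By \eqref{ext},
\[
Q^\circ(z)=\E Q^\circ(u)\ge-\sum_{a\in T}\frac{Q(z_a)}{\pi_a}\,\E\max\Big\{1,\frac{n_a}{k-1}\Big\}.
\]
The mean and the variance of $n_a$ are at most $k$. Hence the last expectation is at most
\[
1+\frac{1+\E(n_a-\E n_a)_+}{k-1}\le1+\frac{1+\sqrt k/2}{k-1}\le\chi,
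\]
where we used $k\ge8$. Since $A^\circ(z)=-B^\circ(z)=\|\Phi z\|_2^2-g(z)$, both bounds follow.
\end{proof}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{T1}.}
Let $\mathcal F$ be a finite set of block $s$-sparse vectors. For each assertion we pass to a subfamily whose supports share a core, and subtract the mean on that core. This preserves block $s$-sparsity and all differences.

\emph{First assertion.} Let $|\mathcal F|>s!(k-1)^s$. For a block $s$-sparse $h$, Lemma \ref{L1} with independent $X_i$ uniform on $\{h,-h\}$ gives $\|\Phi h\|_2^2\ge\gamma\|h\|_2^2$. So we are done if $S(x)=S(x')$ for two distinct members of $\mathcal F$.

Otherwise, Lemma \ref{L2} gives $x_1,\dots,x_k\in\mathcal F$ with $S(x_i)\cap S(x_j)=C$ for $i\ne j$. Let $\bar x$ be their average, and put $y_j=x_j-\bar x_C$. Each $y_j$ is supported in $S(x_j)$. These vectors have disjoint supports outside $C$ and sum to zero on $C$. Therefore
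\[
\sum_{i\ne j}\langle y_i,y_j\rangle=-\sum_j\|(y_j)_C\|_2^2\le0 .
\]
Let $(X_1,\dots,X_k)$ be a uniformly random ordering of $y_1,\dots,y_k$. Then $\E\langle X_1,X_2\rangle\le0$. As $c\ge1-\delta\ge\gamma$, Lemma \ref{L1} gives
\[
\E\|\Phi(X_1-X_2)\|_2^2\ge\gamma\,\E\|X_1-X_2\|_2^2 .
\]
Some pair $x_i\ne x_j$ thus satisfies the required inequality.

\emph{Second assertion.} Put $\varepsilon=\gamma/4$ and let $|\mathcal F|>\varepsilon^{-s}$. We use the usual passage to a spread subfamily (see \cite{ALWZ}). Write $\mathcal F_C=\{x\in\mathcal F:C\subseteq S(x)\}$, and choose $C$ maximal under inclusion subject to $|\mathcal F_C|\ge\varepsilon^{|C|}|\mathcal F|$. Then $|C|\le s$, so $|\mathcal F_C|\ge2$. By maximality, if $x$ is uniform on $\mathcal F_C$, each $a\notin C$ lies in $S(x)$ with probability less than $\varepsilon$.

Let the $X_i$ be independent copies of $x-(\E x)_C$. Their mean vanishes on $C$. The Cauchy--Schwarz inequality on each remaining block gives
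\[
0\le\E\langle X_1,X_2\rangle=\|\E X_1\|_2^2\le\varepsilon\,\E\|X_1\|_2^2 .
\]
Since $c\le2$, Lemma \ref{L1} yields
\[
\E\|\Phi(X_1-X_2)\|_2^2\ge\gamma\,\E\|X_1\|_2^2\ge\frac\gamma2\,\E\|X_1-X_2\|_2^2 .
\]
As $X_1\ne X_2$ with positive probability, some pair of distinct members of $\mathcal F_C$ satisfies the required inequality. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
Choose disjoint sets $S_1,\dots,S_K$ of $s$ blocks each. Let $x_j$ have a unit vector in each block of $S_j$ and vanish elsewhere. For a parameter $\omega>0$, define
\[
\sigma_j=\langle z,x_j\rangle,\qquad \sigma=\sum_j\sigma_j,\qquad D(z)=\sum_j\sigma_j^2-\omega\sigma^2,\qquad q(z)=s\|z\|_2^2-D(z).
\]
By Bessel's inequality, $q$ is positive semidefinite, with kernel $\{\sum_jc_jx_j:\sum_jc_j=0\}$. Suppose that $0<\alpha\le q(z)\le\beta$ for all block $k$-sparse unit vectors $z$. Choose $\Phi$ with $N-K+1$ rows and $\|\Phi z\|_2^2=2q(z)/(\alpha+\beta)$. Then
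\begin{equation}\label{ab}
\Phi x_1=\dots=\Phi x_K,\qquad \delta_{k|\I}\le\frac{\beta-\alpha}{\beta+\alpha}.
\end{equation}

Fix such a unit vector $z$, and let $k_j$ count its nonzero blocks in $S_j$. In sums over $j$ we omit the indices with $k_j=0$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
\sum_j\frac{\sigma_j^2}{k_j}\le1,\qquad \Big(\sum_j|\sigma_j|\Big)^2\le k .
\end{equation}
Let $r$ be either $k$ or $K$. At most $r$ of the $\sigma_j$ are nonzero, so $\sum_j\sigma_j^2\ge\sigma^2/r$. Hence
\begin{equation}\label{up}
q(z)\le s+\omega k-k/r\qquad\text{if }\omega r\ge1 .
\end{equation}

\emph{The choice $\omega=1/2$.} For blocks of length one, this is the classical system of equiangular lines with common inner product $\pm1/(2s-1)$; see \cite{Bu}. We have
\[
D(z)=\frac12\sum_j\sigma_j^2-\sum_{i<j}\sigma_i\sigma_j\le\frac12\Big(\sum_j|\sigma_j|\Big)^2\le\frac k2 .
\]
So we may take $\alpha=s-k/2$ and $\beta=s+k/2-k/r$, and \eqref{ab} gives $\delta_{k|\I}\le(k-k/r)/(2s-k/r)$. For $r=K$ this is $(K-1)t/(2K-t)$, and for $r=k$ it is $(k-1)/(2s-1)$. It remains to attain $\Delta$ in the second case of \eqref{H}; one then takes the better of the two matrices.

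\emph{The case $k(k-1)>2s(s-1)$.} Put
\[
p=\sqrt{k(s-1)},\quad p'=\sqrt{(k-s)w},\quad \alpha=\frac{swp}{k(p+p')},\quad \lambda=s-\alpha,\quad \omega=\frac{\alpha(w-\alpha)}{sw-k\alpha}.
\]
Note that $sw-k\alpha=swp'/(p+p')$. The case assumption is equivalent to $wp<kp'$, that is, to $\alpha<w/2$. Thus $\omega>0$ and $k/2<\lambda<s$. The function
\[
f(m)=\frac m{m-\lambda}-\frac{k-m}{\lambda-k+m}=2+\frac{\lambda(2\lambda-k)}{(m-\lambda)(m+\lambda-k)}
\]
decreases for $m>\lambda$, and $f(s)=1/\omega$.

We claim that $D(z)\le\lambda$, so that $q(z)\ge\alpha$. By \eqref{cs}, it suffices to prove
\begin{equation}\label{psd}
\omega\sigma^2+\sum_j\Big(\frac\lambda{k_j}-1\Big)\sigma_j^2\ge0 .
\end{equation}
This is clear if every $k_j\le\lambda$. Otherwise we may assume $\lambda<k_1\le s$, and then $\sum_{j\ge2}k_j\le k-k_1<\lambda$. Applying Cauchy--Schwarz to $\sigma_1=\sigma-\sum_{j\ge2}\sigma_j$ gives
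\[
\sigma_1^2\le\Big(\frac1\omega+\sum_{j\ge2}\frac{k_j}{\lambda-k_j}\Big)\Big(\omega\sigma^2+\sum_{j\ge2}\Big(\frac\lambda{k_j}-1\Big)\sigma_j^2\Big).
\]
The first factor is at most $f(k_1)+(k-k_1)/(\lambda-k+k_1)=k_1/(k_1-\lambda)$. This proves \eqref{psd}.

To use \eqref{up} with $r=k$, we check that $\omega k\ge1$. We have
\begin{equation}\label{ok}
\omega k=\alpha\Big(1+\frac{p'^2}{sw-k\alpha}\Big)=\alpha+\frac{pp'}k .
\end{equation}
The positive integers $k-s$ and $w$ sum to $s$. Hence $p'^2\ge s-1$ and $p'/p\le\sqrt{w/k}$. With $w\ge1$ and $s\ge(k+1)/2$, it follows that
\[
\omega k\ge\frac{sw}{k+\sqrt{kw}}+\frac{s-1}{\sqrt k}\ge\frac{k+1}{2(k+\sqrt k)}+\frac{k-1}{2\sqrt k}.
\]
Here $k>s\ge2$. The right side equals $1$ for $k=3$, and is at least $\frac14+\frac34$ for $k\ge4$.

We may therefore take $\beta=s-1+\omega k$. By \eqref{ok},
\[
\frac\beta\alpha=1+\frac{p^2}{k\alpha}+\frac{p'^2}{sw-k\alpha}=1+\frac{(p+p')^2}{sw}=1+\frac Hs .
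\]
Now \eqref{ab} gives $\delta_{k|\I}\le H/(H+2s)=\Delta$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
Put
\[
\kappa=\frac{6+t}{4t},\qquad \eta=1+\delta-2\chi\kappa\delta=1-\frac{\delta}{\Delta_2}.
\]
Then $\kappa>1$, $\kappa k=3s/2+k/4$ and $4\kappa-1=6/t$. Write $\tilde A(z)=\sum_aA(z_a)$ and $\tilde B(z)=\sum_aB(z_a)$. Both forms are nonnegative, their sum is $2\delta\|z\|_2^2$, and $g(z)=(1+\delta)\|z\|_2^2-\tilde B(z)$. Hence, for every $z$,
\begin{equation}\label{key}
g(z)-\chi\big(\kappa\tilde A(z)+(\kappa-1)\tilde B(z)\big)=\eta\|z\|_2^2+(\chi-1)\tilde B(z)\ge\eta\|z\|_2^2 .
\end{equation}
Let $x_1,x_2,x_3$ be distinct block $s$-sparse vectors, and put $S_j=S(x_j)$.

\emph{Step 1: large overlaps.} Suppose that $|S_i\cup S_j|\le\kappa k$ for some $i\ne j$. Lemma \ref{L3} with $\pi_a=1/\kappa$, together with \eqref{key}, gives $\|\Phi(x_i-x_j)\|_2^2\ge\eta\|x_i-x_j\|_2^2$. So we may assume that
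\[
|S_i\cap S_j|<2s-\kappa k=w/4\qquad(i\ne j).
\]
Let $C$ be the set of blocks lying in at least two of the $S_j$. Put $P_j=S_j\setminus C$ and $D_j=C\setminus S_j$, with sizes $s_j$ and $n_j$. Then
\[
n_j<w/4,\qquad s_j>s-w/2=k/2 .
\]

\emph{Step 2: weights.} We choose a probability $\mu_j$ for each signal and a sampling weight for each block. Put $\tau=k/w\le1$. For $\mu_j\in[0,1)$, write $\zeta_j=\mu_j/(1-\mu_j)$ and define, on $P_j\cup C$,
\[
\psi_j(a)=\begin{cases}
1+\zeta_j,&a\in P_j,\\
1+\tau\zeta_j,&a\in S_j\cap C,\\
1-\tau\mu_j/(2+\mu_j),&a\in D_j .
\end{cases}
\]
The total weight is
\[
F_j(\mu_j)=\sum_a\psi_j(a)=s+\big(s_j+\tau(s-s_j)\big)\zeta_j+n_j\Big(1-\frac{\tau\mu_j}{2+\mu_j}\Big).
\]
We have $s_j+\tau(s-s_j)\ge k/2+\tau w/2=k$. Consequently
\begin{equation}\label{sat}
F_j(\mu_j)\ge k(1+\zeta_j).
\end{equation}
Also, the derivative of $F_j$ is at least $k-\tau n_j/2>0$. So $F_j$ increases continuously from $s+n_j<3s/2$ to infinity.

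If $\sum_jF_j^{-1}(3s/2)\ge1$, take $F=3s/2$ and obtain the $\mu_j$ by dividing the numbers $F_j^{-1}(3s/2)$ by their sum. Otherwise, choose $F>3s/2$ with $\sum_jF_j^{-1}(F)=1$, and take $\mu_j=F_j^{-1}(F)$. In both cases the $\mu_j$ are positive, they sum to $1$, and $F_j(\mu_j)\le F$. We claim that
\begin{equation}\label{bud}
F\le\kappa k,\qquad 3F+\sum_js_j\zeta_j\le6s .
\end{equation}
In the first case this follows from $F=3s/2$ and $\sum_js_j\zeta_j=\sum_j\mu_js_j(1+\zeta_j)\le F$.

In the second case all $F_j(\mu_j)$ equal $F$, and we count block by block. Consider
\[
2F=\sum_j(1-\mu_j)F_j(\mu_j).
\]
A block of $P_j$ contributes $1$. A block in all three sets contributes $2+\tau\le3$. A block of $D_j$ contributes at most $2+\tau(1-\mu_j)$. Therefore
\[
2F\le3s+\tau\sum_jn_j(1-\mu_j)\le3s+\frac{\tau w}2=2\kappa k .
\]
Next consider
\[
3F+\sum_js_j\zeta_j=\sum_j(2-3\mu_j)F_j(\mu_j)+\sum_js_j\zeta_j .
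\]
Since $(2-3\mu_j)(1+\zeta_j)=2-\zeta_j$, a block of $P_j$ contributes $2$. For fixed $\mu$, the contribution of a block of $C$ is an affine function of $\tau$, equal to $3$ at $\tau=0$. At $\tau=1$, a block in all three sets contributes $6-\sum_j\zeta_j\le6$, and a block of $D_3$ contributes
\[
4-\zeta_1-\zeta_2+\frac{2(2-3\mu_3)}{2+\mu_3}.
\]
This is at most $4$, because convexity of $\mu/(1-\mu)$ gives
\[
\zeta_1+\zeta_2\ge\frac{2(1-\mu_3)}{1+\mu_3}\ge\frac{2(2-3\mu_3)}{2+\mu_3}.
\]
The same holds for $D_1$ and $D_2$. So each block contributes at most twice the number of sets $S_j$ containing it. This proves \eqref{bud}.

Put $R=F/k$ and $R'=6/t-3R$. From \eqref{sat} and \eqref{bud} we get
\begin{equation}\label{adm}
\psi_j(a)\le R\le\kappa,\qquad \sum_a\psi_j(a)\le kR,\qquad \zeta_j\le\kappa-1\le R',\qquad \sum_js_j\zeta_j\le kR' .
\end{equation}

\emph{Step 3: two variance estimates.} Put $\bar x=\sum_j\mu_jx_j$, $y_j=x_j-\bar x_C$ and $\bar y=\sum_j\mu_jy_j$. The vector $y_j$ is supported on $P_j\cup C$. The vector $\bar y$ vanishes on $C$ and equals $\mu_jx_j$ on $P_j$. For a quadratic form $Q$, write
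\[
\Var Q=\sum_{i<j}\mu_i\mu_jQ(x_i-x_j)=\sum_j\mu_jQ(y_j)-Q(\bar y).
\]
Let $V=\Var\|\Phi\,\cdot\,\|_2^2$, $V_A=\Var\tilde A$ and $V_B=\Var\tilde B$.

Apply the lower bound in \eqref{wt} to each $x_i-x_j$, with $\pi_a=t/2$ on $S_i\cup S_j$. This gives
\begin{equation}\label{V1}
V\ge\Var g-\chi\,\frac2t\,V_A .
\end{equation}
Now apply the lower bound to $y_j$ with $\pi_a=\psi_j(a)/R$, and the upper bound to $\bar y$ with $\pi_a=\zeta_j/R'$ on $P_j$. These choices are admissible by \eqref{adm}. We obtain
\[
V\ge\Var g-\chi R\sum_j\sum_{a\in P_j\cup C}\frac{\mu_jA((y_j)_a)}{\psi_j(a)}-\chi R'\sum_j\sum_{a\in P_j}\frac{\mu_j^2B((x_j)_a)}{\zeta_j}.
\]
We compare the two double sums with $V_A$ and $V_B$, block by block. For $a\in P_j$, both $\mu_j/\psi_j(a)$ and $\mu_j^2/\zeta_j$ equal $\mu_j(1-\mu_j)$. These terms are exactly the contributions of $a$ to $V_A$ and $V_B$. A block $a\in C$ contributes a nonnegative amount to $V_B$, and contributes $\sum_j\mu_jA((y_j)_a)$ to $V_A$. We claim that
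\begin{equation}\label{core}
\sum_j\frac{\mu_jA((y_j)_a)}{\psi_j(a)}\le\sum_j\mu_jA((y_j)_a)\qquad(a\in C).
\end{equation}
If $a$ lies in all three sets, this holds because $\psi_j(a)\ge1$. Otherwise let $a\in D_3$, say. For fixed $\mu$, the left side is convex in $\tau$, and equality holds at $\tau=0$. So it suffices to check $\tau=1$. There the numbers $1/\psi_j(a)$ are $1-\mu_1$, $1-\mu_2$ and $1+\mu_3/2$, and \eqref{core} reads
\[
\tfrac12A(\mu_3(y_3)_a)\le A(\mu_1(y_1)_a)+A(\mu_2(y_2)_a).
\]
This is true because $\sum_j\mu_j(y_j)_a=0$ and $A$ is positive semidefinite on a single block. We have proved
\begin{equation}\label{V2}
V\ge\Var g-\chi(RV_A+R'V_B).
\end{equation}

\emph{Step 4: conclusion.} If $V_A\le3V_B$, then
\[
\frac2tV_A=\kappa V_A+\frac{\kappa-1}3V_A\le\kappa V_A+(\kappa-1)V_B .
\]
If $V_A>3V_B$, then $R\le\kappa$ gives
\[
RV_A+R'V_B=R(V_A-3V_B)+(4\kappa-1)V_B\le\kappa V_A+(\kappa-1)V_B .
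\]
Use \eqref{V1} in the first case and \eqref{V2} in the second, and then apply \eqref{key} to each difference. This yields
\[
\sum_{i<j}\mu_i\mu_j\|\Phi(x_i-x_j)\|_2^2\ge\eta\sum_{i<j}\mu_i\mu_j\|x_i-x_j\|_2^2 .
\]
All weights are positive, so one of the three pairs satisfies the required inequality. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{C1}.}
Let $\mathcal E$ be the set of block $s$-sparse $x$ with $\|\Phi x-b\|_2\le\rho$. Any two of its members satisfy $\|\Phi(x-x')\|_2\le2\rho$. Hence a subset of $\mathcal E$ whose pairwise distances exceed $2\rho/\sqrt\eta$ has at most $L$ elements. Take such a subset of largest size as the list. By maximality, every member of $\mathcal E$ lies within $2\rho/\sqrt\eta$ of it. \qed

\section{Conclusions}

For $k\ge3$, the block RIP continues to limit the set of possible signals beyond the bound $t/(4-t)$. We have found, for all $2\le k<2s$, the exact constant at which this set ceases to be bounded independently of the dimension. For $t\le1$ and large $k$, we have also located the point $2t/(6-t)$ at which a third signal can appear. Neither threshold depends on the block lengths.

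Three questions remain open. We do not know whether the list size must grow with $s$ between the two thresholds. We have not determined the two-solution threshold for $t>1$. Finally, our results concern the existence and stability of the list, and we do not give a polynomial-time algorithm that computes it.

\end{document}
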